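\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\proj}{\boldsymbol{\Pi}_\perp}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\restate}[1]{\noindent\textbf{Restatement of #1.}}
\DeclareMathOperator{\vol}{vol}

\title{Exit-Time Analysis of Higher-Rank Deflated Q-Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends deflated Q-value iteration (Q-VI) for control from one slow
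mode to any number of slow modes. Rank-one deflation is known to converge at a
projected joint spectral radius $\bar\rho\le\gamma$, but a second slow mode
removes this gain. Let $\tau_j$ be the longest expected time for which one
stationary policy can stay in each of $j$ disjoint sets of states. Then
$H=\tau_1$ is the effective horizon, and rank-one deflated Q-VI can need order
$\tau_2$ iterations on every transition kernel. For each $p\ge1$, we give a
method with rank-$p$ corrections that halves its error bound every
$\tau_{p+1}(C\log_2 2H)^{2p+4}$ backups, where $C$ is an absolute constant.
The bound is global and does not depend on the rewards or on the numbers of
states and actions. The slow modes may be unknown and may change with the
policy. No common eigenvector is assumed, so stochastic shortest path problems
are covered. A variant replaces $\bar\rho$ by the largest $(p+1)$-st eigenvalue
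modulus of a stationary policy, which can be strictly smaller even for $p=1$.
\end{abstract}

\section{Introduction}

Q-value iteration (Q-VI) solves a discounted Markov decision process (MDP) by
repeating the Bellman backup. The contraction property guarantees that the
error halves within about $H=1/(1-\gamma)$ iterations~\cite{ndp}. One cause of
this slow decay is the all-ones vector, which is an eigenvector with eigenvalue
$\gamma$ under every policy.

Lee~\cite{lee-deflated} analyzed the rank-one correction that removes this
mode,
\begin{equation}\label{eq:rankone}
Q_{k+1}=F(Q_k)+\frac{\gamma}{1-\gamma}\,d^\top\bigl(F(Q_k)-Q_k\bigr)\one,
\end{equation}
where $F$ is the Bellman operator and $d$ is a probability vector. The main
result of~\cite{lee-deflated} identifies the joint spectral radius (JSR) of the
error dynamics with a projected JSR $\bar\rho\le\gamma$. It bounds the error by
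$C_\beta\beta^k$ times the initial projected error, for every
$\beta\in(\bar\rho,1)$.

The gain is lost when a second mode is slow. A single policy with two nearly
closed sets of states pushes $\bar\rho$ close to $\gamma$. For a fixed policy
one can deflate more eigenvectors~\cite{ddvi}. In control, these eigenvectors
change with the greedy policy, and in general there is no common invariant
subspace to remove.

In this paper, slow modes are counted by the exit times
$\tau_1\ge\tau_2\ge\cdots$ of disjoint sets of states, and they are deflated on
level sets of the Bellman residual. The contributions are the following.
\begin{enumerate}[(1)]
\item For every $p\ge1$, we give a globally convergent method that reduces an
error bound $D_0$ to $\varepsilon$ in
\[
\tau_{p+1}\,(C\log_2 2H)^{2p+4}\,\lceil\log_2(2D_0/\varepsilon)\rceil
\]
backups (Theorem~\ref{thm:main}). This is the main result. It needs no action
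gap, unique optimal policy, irreducibility, aperiodicity or uniform discount
factor. If the transition kernel is within row-wise $\ell_1$ distance $1/2$ of
a matrix of rank $p$, then $\tau_{p+1}\le4$ and the bound is polylogarithmic in
$H$. For $p\ge2$, such kernels can have $\bar\rho=\gamma$.

\item We obtain the estimate of~\cite{lee-deflated} with $\bar\rho$ replaced by
the largest $(p+1)$-st eigenvalue modulus of a deterministic stationary policy
(Theorem~\ref{thm:spectral}). The constant is again independent of the rewards
and the initial point.

\item We show that neither bound holds for the update~\eqref{eq:rankone}
itself, so the iteration has to be changed. We also show that the factor
$\tau_{p+1}\log(1/\varepsilon)$ is unavoidable in the worst case, for a class
of methods that contains ours.
\end{enumerate}

\section{Related Work}

The closest works are~\cite{lee-deflated} and deflated dynamics value
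iteration~\cite{ddvi}. The latter removes any number of eigenvalues in policy
evaluation. For control it treats rank one, obtains the second eigenvalue as
the asymptotic rate when the optimal policy is unique, and names the changing
policy as the difficulty for higher rank. Lee~\cite{lee-beyond} showed that,
after the optimal actions have been identified, the projected error obeys the
JSR $\bar\rho_*\le\bar\rho$ of the optimal policies. Other rank-one schemes
appear in~\cite{bertsekas95,kolarijani}; the first of these covers linear
iterations whose dominant eigenvector is not known.

There are other ways to avoid a polynomial dependence on the horizon. Akian et
al.~\cite{akian} use a state that all policies reach quickly. Chatterjee et
al.~\cite{guessing} search over the values of selected states. Zurek and
Chen~\cite{zurek} obtain geometric convergence for average-reward problems by
restarting Halpern iteration, at a rate set by a Bellman condition number. For
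general sup-norm contractions, polynomially many queries suffice~\cite{cly},
and Fearnley~\cite{fearnley} presents a polynomial-time algorithm credited to
OpenAI. The last two bounds grow with the dimension. We are not aware of an
earlier dimension-free bound for control that discards several unknown,
policy-dependent slow modes.

Several ingredients are borrowed. Bertsekas and Casta\~non~\cite{aggregation}
group states by the size of their residual. Solving linear systems on a growing
set of states goes back to Chandrasekaran~\cite{chandrasekaran}, and our count
of these solves resembles Radzik's analysis of Newton's method~\cite{radzik}.
Our smoothed operator is a truncated relative of the $\kappa$-greedy
operator~\cite{efroni}. The linear correction is a sup-norm form of reduced
rank extrapolation~\cite{sidi}. Theorem~\ref{thm:spectral} combines that
technique with Theorem~\ref{thm:main} and Ye's action-elimination
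argument~\cite{ye}. The definition of $\tau_j$ is modeled on the links between
higher eigenvalues and disjoint sets~\cite{cheeger}, and between mixing and
hitting times~\cite{peres}.

\section{Preliminaries}

\subsection{Notation}

The symbol $\|\cdot\|$ denotes the infinity norm and its induced matrix norm.
Inequalities and the positive part $x^+$ are taken entrywise, and $\max x$ is
the largest entry of $x$. In a vector expression, a scalar $c$ stands for
$c\one$. For a set of states $W$, the vector $\one_W$ is its indicator and
$B_W$ is the principal submatrix of $B$ on $W$. Eigenvalues
$\lambda_1(B),\lambda_2(B),\ldots$ are listed by decreasing modulus with
algebraic multiplicity, and the list is continued by zeros.

\subsection{Finite transient Markov decision process}

Let $\calS$ and $\calA$ be finite sets of states and actions, and let
$R\in\R^{\calS\times\calA}$ be the reward vector. The kernel
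$M\in\R^{(\calS\times\calA)\times\calS}$ is nonnegative, with row sums at most
one. Policies are deterministic and stationary. The matrix $\Pi^\pi$ selects
the entries $(s,\pi(s))$. Put
\[
B_\pi:=\Pi^\pi M,\qquad T_\pi V:=\Pi^\pi R+B_\pi V,\qquad
TV:=\max_\pi T_\pi V .
\]
We assume that every $B_\pi$ has spectral radius less than one. The
\emph{discounted case} is $M=\gamma P$ with $P$ stochastic. The assumption also
covers state- and action-dependent discount factors, and stochastic shortest
path problems in which all policies terminate.

The maps $T$ and $T_\pi$ are monotone and nonexpansive. They have unique fixed
points $V^\star$ and $V^\pi\le V^\star$, and $V^{\pi^\star}=V^\star$ for some
policy $\pi^\star$~\cite{ndp}.

\subsection{Q-value iteration}

The Bellman operator is $F(Q)=R+MV$, where $V(s)=\max_aQ(s,a)$. Its fixed point
is $Q^\star=R+MV^\star$. Standard Q-VI is therefore the iteration of $T$,
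recorded through the vectors $R+MV$.

A \emph{backup} is one product with $M$, which is the cost of one step
of~\eqref{eq:rankone}. It suffices to evaluate $T$, $T_\pi$ or $B_\pi$.
Arithmetic is exact. We write $V_k$ for the estimate that a method holds after
$k$ backups. One more backup gives $Q_{k+1}:=R+MV_k$, and
\[
\|Q_{k+1}-Q^\star\|\le\|V_k-V^\star\| .
\]

In the discounted case, let $A_\pi:=M\Pi^\pi$ and
$\bar A_\pi:=\proj A_\pi\proj$, where $\proj$ is the orthogonal projection onto
$\one^\perp$. The rate $\bar\rho$ of~\cite{lee-deflated} is the JSR of the
family $\{\bar A_\pi\}$. The proofs of the results below are collected in the
appendix.

\section{Exit times of the switching family}

\begin{definition}[Exit times]
For a policy $\pi$ and a set $W\subseteq\calS$, let
$h_\pi(W):=\|(I-(B_\pi)_W)^{-1}\one\|$, with $h_\pi(\emptyset):=0$. The $j$-th
exit time is
\[
\tau_j:=\max_\pi\ \max_{W_1,\ldots,W_j\text{ disjoint}}\
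\min_{1\le i\le j}h_\pi(W_i).
\]
\end{definition}

The number $h_\pi(W)$ is the largest expected time until the process leaves $W$
or terminates. The times $\tau_j$ depend only on $M$, and
$\tau_1=1/(1-\gamma)$ in the discounted case. For every $H\ge\tau_1$,
\begin{equation}\label{eq:residual}
\|V-V^\pi\|\le H\|T_\pi V-V\|,\qquad
\tfrac12\|TV-V\|\le\|V-V^\star\|\le H\|TV-V\|.
\end{equation}
The last bound holds because, for $\pi$ greedy at $V$, the vector $V^\star-V$
lies between $(I-B_\pi)^{-1}(TV-V)$ and $(I-B_{\pi^\star})^{-1}(TV-V)$.

The next two propositions relate exit times to rank-one deflation. The first
shows that $\tau_2$ is at most of the order of the time scale certified by
$\bar\rho$.

\begin{proposition}[Upper bounds on exit times]\label{prop:upper}
Let $t\ge1$ be an integer. If every $B_\pi^t$ is within distance $1/2$ of a
matrix of rank at most $p$, then $\tau_{p+1}\le4t$. In the discounted case, if
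$\|\bar A_\pi^t\|\le1/2$ for all $\pi$, then $\tau_2\le4(t+1)$.
\end{proposition}

\begin{proposition}[Limit of rank-one deflated Q-VI]\label{prop:lower}
For every discounted kernel with at least two states, there are rewards and a
point $Q_0$ with $\|Q_0-Q^\star\|=1$ for which~\eqref{eq:rankone} satisfies
\[
\|Q_k-Q^\star\|\ge1-2k/\tau_2\qquad\text{for all }k\ge0.
\]
This remains true if $d$ is chosen anew at each iteration.
\end{proposition}

\section{Smoothed Bellman operator}

From now on, fix an integer $p\ge1$ and numbers
\begin{equation}\label{eq:inputs}
\tau\ge\max\{1,\tau_{p+1}\},\qquad H\ge\max\{\tau,\tau_1\},\qquad
\ell:=\log_2(2H).
\end{equation}
Given a current error bound $D>0$, set
\[
\eta:=\frac{D}{48\cdot4^pH^2},\qquad L:=8\tau,\qquad
\alpha:=1-\frac1L,\qquad N:=\Bigl\lceil L\ln\frac{4LD}{\eta}\Bigr\rceil .
\]
Then $N=O(\tau(p+\ell))$. All implied constants are absolute. Define
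\begin{equation}\label{eq:smooth}
y_0:=x,\qquad y_{n+1}:=(1-\alpha)x+\alpha Ty_n,\qquad
Jx:=y_N,\qquad r(x):=Jx-x.
\end{equation}
The map $J$ is monotone and nonexpansive, and it fixes $V^\star$. Replacing $T$
by $T_\pi$ gives an affine map $J_\pi\le J$. Its linear part is the
substochastic matrix
\[
E_\pi:=(1-\alpha)\sum_{n=0}^{N-1}\alpha^nB_\pi^n+\alpha^NB_\pi^N .
\]
Applying $J$ or $E_\pi$ takes $N$ backups.

\begin{lemma}[Properties of the smoothed operator]\label{lem:smooth}
\leavevmode
\begin{enumerate}[(a)]
\item If $a\ge0$ and $r(y)\le r(x)+a$ on $\{x>y\}$, then $x\le y+2Ha$.
\item For every $\pi$, one has $\sum_{n\ge0}E_\pi^n\one\le2H$.
\item If $\|x-V^\star\|\le D$ and $\pi$ is greedy for $T$ at $Jx$, then
\[
r(y)\ge r(x)-(I-E_\pi)(y-x)-\eta\qquad\text{for all }y.
\]
\item For every $\pi$, among any $p+1$ disjoint sets of states there is a set
$W$ with $\|E_\pi\one_W\|\le3/4$.
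\end{enumerate}
\end{lemma}

Part (d) is the only place where $\tau_{p+1}$ is used. It says that one of the
sets is left within a constant number of smoothed steps. It also implies that a
correction from a $p$-dimensional space solves the linear problems we need.

\begin{lemma}[Rank-$p$ correction]\label{lem:linear}
Let $E$ be a principal submatrix of some $E_\pi$, and let $\|b\|\le D$. Put
\[
t:=\Bigl\lceil16p(p+1)\ln\frac{(p+1)(4H)^pD}{\eta}\Bigr\rceil=O(p^3\ell),
\qquad f:=E^tb.
\]
Let $c\in\R^p$ minimize $\|f-\sum_{n=1}^pc_n(I-E)^nf\|$. Then
\[
u:=\sum_{n=0}^{t-1}E^nb+\sum_{n=1}^pc_n(I-E)^{n-1}f
\quad\text{satisfies}\quad\|b-(I-E)u\|\le\eta .
\]
\end{lemma}

Computing $u$ takes $t+p$ products with $E$ and one linear program in $p+1$
variables.

\section{Higher-rank deflated Q-VI}

The method raises a lower bound $x\le V^\star$ by two moves. Each move has a
threshold $\theta\ge0$.

\begin{itemize}
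\item \textsc{Push}$(\theta)$. Starting from $u_0=0$, compute
$u_{n+1}=\frac{32}{33}\bigl(J(x+u_n)-x-\theta\bigr)^+$ for $n<50$. Replace $x$
by $x+u_{50}$.
\item \textsc{Deflate}$(\theta,\pi)$. Let $Z:=\{r(x)\ge\theta\}$. Apply
Lemma~\ref{lem:linear} to $E=(E_\pi)_Z$ and to the restriction $b$ of
$r(x)-\theta-2\eta$ to $Z$. Extend $u$ by zero, and replace $x$ by $x+u^+$.
\end{itemize}

Algorithm~\ref{alg:lift} schedules these moves. The vector $x$, the policy
$\pi$ and the thresholds $0=\theta_0<\theta_1<\cdots<\theta_{p+1}$ are shared by
all calls. The variables $\delta$, $g'$ and $j$ are local. One pass through the
outer loop is called a \emph{phase at level $i$}.

\begin{algorithm}[H]
\caption{\textsc{Lift}$(i,g)$, for a level $i$ and a residual target $g$}
\label{alg:lift}
\begin{algorithmic}[1]
\If{$i=p+1$}
  \State Let $\pi$ be greedy for $T$ at $Jx$.
  \State Form the bands $W_j=\{\theta_j\le r(x)<\theta_{j+1}\}$ for $0\le j\le p$.
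  \State \Return the least $j$ with $\|E_\pi\one_{W_j}\|\le3/4$.
\EndIf
\While{$\max r(x)>g$}
  \State $\delta\gets(\max r(x)-\theta_i)/2$,\quad
         $\theta_{i+1}\gets\theta_i+\delta$,\quad $g'\gets\theta_i+3\delta/2$.
  \State \textsc{Push}$(\theta_i)$.
  \While{$\max r(x)>g'$}
    \State $j\gets$ \textsc{Lift}$(i+1,g')$.
    \State \textbf{if} $j<i$ \textbf{then} \Return $j$.
    \State \textbf{if} $j=i$ \textbf{then} \textsc{Deflate}$(\theta_i,\pi)$.
  \EndWhile
\EndWhile
\State \Return $\infty$.
\end{algorithmic}
\end{algorithm}

The complete method, \emph{rank-$p$ deflated Q-VI}, takes a vector $V_0$ and a
positive bound $D_0\ge\|V_0-V^\star\|$, such as the one in~\eqref{eq:residual}.
It starts with $x=V_0-D_0$ and $D=2D_0$. Each \emph{round} calls
\textsc{Lift}$(0,D/(4H))$ and then halves $D$. The current estimate is $x$.

The mechanism is as follows. By Lemma~\ref{lem:smooth}(d), one of the $p+1$
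bands, say $W_i$, is left quickly. During a long stay in $\{r\ge\theta_i\}$,
the process therefore spends a constant fraction of its time where
$r\ge\theta_{i+1}$. Deflating at level $i$ then adds a constant fraction of the
whole rise of $x$ since the phase began. This rise is bounded, so the move
cannot be repeated often. The argument uses only the current policy, and never
compares the slow modes of two policies.

\begin{lemma}[Progress within a phase]\label{lem:phase}
Suppose that a round starts with $x\le V^\star\le x+D$. Then $x$ never
decreases and stays below $V^\star$. Consider a phase at level $i$ that starts
at $\bar x$, and let $m:=x-\bar x$.
\begin{enumerate}[(a)]
\item Throughout the phase, $0\le m\le4H\delta$ and
$\max r(x)\le\theta_{i+1}+5H\delta$.
\item If the inner loop is entered, then $\max m>32\delta$.
\item Each \textsc{Deflate} move at level $i$ multiplies $\max m-24\delta$ by
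at least $13/12$.
\end{enumerate}
\end{lemma}

\section{Provable rate improvement}

\begin{theorem}[Global dimension-free rate]\label{thm:main}
There is an absolute constant $C$ with the following property. For every finite
transient MDP, every $p\ge1$, and all $\tau,H$ as in~\eqref{eq:inputs}, each
round of rank-$p$ deflated Q-VI uses at most
\[
K:=\tau\,(C\log_2 2H)^{2p+4}
\]
backups. After $n$ rounds, $0\le V^\star-x\le2^{1-n}D_0$. Consequently,
\[
\|Q_{k+1}-Q^\star\|\le\|V_k-V^\star\|\le4\cdot2^{-k/K}D_0
\qquad\text{for all }k\ge0 .
\]
\end{theorem}

By Proposition~\ref{prop:upper}, the case $p=1$ matches the time scale
of~\cite{lee-deflated} up to logarithmic factors, without a common eigenvector.
For $p\ge2$, the theorem passes the limit in Proposition~\ref{prop:lower}
whenever $K$ is small compared with $\tau_2$.

The logarithmic factors can be removed from the exponent if the constant may
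depend on the kernel, as it does in~\cite{lee-deflated}. The \emph{extrapolated
variant} runs in cycles, the first of which starts at $V_0$. A cycle that
starts at $x$ fixes a policy $\pi$ greedy at $x$ and generates
$z_t:=T_\pi^tx$. For $t=0,1,\ldots$, it finds a point $\hat z_t$ in the affine
hull of $z_t,\ldots,z_{t+p}$ that minimizes $\|T_\pi z-z\|$, and computes
\[
\varepsilon_t:=\|T_\pi\hat z_t-\hat z_t\|,\qquad
\Delta_t:=\|T\hat z_t-\hat z_t\|.
\]
If $\Delta_t\le4H\varepsilon_t$, the point $\hat z_t$ is \emph{accepted} and the
cycle continues. Otherwise the cycle ends with $\lceil\log_2(32H^2)\rceil$
rounds of rank-$p$ deflated Q-VI from $\hat z_t$, using $D_0=H\Delta_t$. Their
output starts the next cycle. The current estimate is the latest accepted point
or cycle start. Since $M\hat z_t$ is a combination of
$Mz_t,\ldots,Mz_{t+p}$, the tests up to index $t$ use $t+p+1$ backups in total.

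\begin{theorem}[An eigenvalue in place of the JSR]\label{thm:spectral}
Let $\Lambda_{p+1}:=\max_\pi|\lambda_{p+1}(B_\pi)|$. For every
$\beta\in(\Lambda_{p+1},1)$ there is a constant $C_\beta$, independent of $R$
and $V_0$, such that the extrapolated variant satisfies
\[
\|Q_{k+1}-Q^\star\|\le\|V_k-V^\star\|\le C_\beta\beta^k\|V_0-V^\star\|
\qquad\text{for all }k\ge0.
\]
Moreover, $\limsup_k\|V_k-V^\star\|^{1/k}\le|\lambda_{p+1}(B_\pi)|$ for some
optimal policy $\pi$. In the discounted case,
$\Lambda_{p+1}\le\Lambda_2\le\bar\rho$, and this asymptotic rate is at most the
JSR $\bar\rho_*$ of $\{\bar A_\pi:\pi\text{ optimal}\}$.
\end{theorem}

In the discounted case one may begin with a single step of~\eqref{eq:rankone}
with uniform $d$. By~\cite[Theorem~2]{lee-deflated}, the initial error above
can then be replaced by $\|\proj(Q_0-Q^\star)\|_2$. This gives the estimate of
that theorem with $\Lambda_{p+1}$ in place of $\bar\rho$.

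\section{Illustrations}

\begin{example}[Several slow modes]
Let $M=\gamma P$. Suppose that there are distributions $\nu_1,\ldots,\nu_p$ and
a number $\omega\in(0,1]$ such that each row of $P$ dominates some
$\omega\nu_i$. The index $i$ may depend on the state and the action, and the
remaining mass is arbitrary. Among $p+1$ disjoint sets, some set $W$ has
$\nu_i(W)\le1/2$ for all $i$. Every step leaves $W$ with probability at least
$\omega/2$, so $\tau_{p+1}\le2/\omega$. For fixed $p$ and $\omega$, a round
costs $O(\ell^{2p+4})$ backups, and the method does not need to know the
$\nu_i$.

For $p\ge2$, this class contains kernels for which a policy has two disjoint
closed sets. Then $\bar\rho=\gamma$ and $\tau_2=1/(1-\gamma)$. If each set is
instead left with probability at most $1-\gamma$ per step, we still have
$\tau_2\ge1/(1-\gamma^2)$. In both cases, Proposition~\ref{prop:lower} shows
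that~\eqref{eq:rankone} can need order $1/(1-\gamma)$ iterations to halve the
error.
\end{example}

\begin{example}[Strict improvement at rank one]
Take three states, zero rewards and discount $\gamma$. The two actions at state
1 have transition rows $(0,0,1)$ and $(\frac38,0,\frac58)$. Under both actions,
states 2 and 3 have rows $(\frac34,\frac14,0)$ and
$(\frac12,\frac14,\frac14)$, respectively. Put $v=V(1)-V(3)$ and $w=V(2)-V(3)$.
Both standard Q-VI and~\eqref{eq:rankone} act by
\[
(v,w)\mapsto\tfrac\gamma4\bigl(\max\{-2v,-v/2\}-w,\ v\bigr).
\]
Up to the factor $\gamma/4$, this map is of the type studied
in~\cite{lagarias}. The eigenvalues of both linear pieces have modulus
$\gamma/4$, so $\Lambda_2=\gamma/4$. Without that factor, there is an orbit
$(0,1)\mapsto(-1,0)\mapsto(2,-1)\mapsto(0,2)$. Hence~\eqref{eq:rankone} has a
trajectory with rate at least $2^{1/3}\gamma/4$, and
$\bar\rho=\bar\rho_*\ge2^{1/3}\Lambda_2$.
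\end{example}

\begin{example}[The factor $\tau$ is needed]
We adapt the chain construction of~\cite{goyal}. Let
$2\le\tau\le1/(1-\gamma)$ and fix $k$. There is one action, an absorbing state
$o$, and states $(n,\pm)$ for $0\le n\le k$. For $n\ge1$, the process moves
from $(n,\pm)$ to $(n-1,\pm)$ with probability $1-1/\tau$, and otherwise to
$o$. From $(0,\pm)$ it moves to $o$ with reward $\pm1$. All other rewards
vanish. A set that omits $o$ has exit time at most $\tau$, so
$\tau_{p+1}\le\tau_2\le\tau$. Also, $\|V^\star\|=1$.

Consider a method that starts from constant vectors and forms new ones in two
ways: by a backup, or by applying the same function at every state to the
entries of earlier vectors. The function may depend on everything computed so
far. Our methods are of this kind. By induction, all vectors formed within $j$
backups agree at $(n,+)$ and $(n,-)$ for $n\ge j$. Since
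$V^\star(k,\pm)=\pm(\gamma(1-1/\tau))^k$, the error after $k$ backups is at
least $(1-1/\tau)^{2k}\ge16^{-k/\tau}$.
\end{example}

\section{Conclusion}

This paper showed that deflation in control does not need an invariant subspace
shared by the policies. For each fixed $p$, corrections on level sets of the
residual reduce the relevant time scale to $\tau_{p+1}$, up to a factor that is
polylogarithmic in the horizon. They also lead to an ordinary eigenvalue in
place of the projected JSR. Unlike~\eqref{eq:rankone}, the methods change the
sequence of greedy policies. Their constants have not been optimized, and the
overhead in Theorem~\ref{thm:main} is exponential in $p$. We do not know
whether it can be made polynomial in $p$.

\appendix

\section{Proof of the upper bounds on exit times}

\restate{Proposition~\ref{prop:upper}}
If every $B_\pi^t$ is within $1/2$ of a matrix of rank at most $p$, then
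$\tau_{p+1}\le4t$. In the discounted case, $\max_\pi\|\bar A_\pi^t\|\le1/2$
implies $\tau_2\le4(t+1)$.

\begin{proof}
Let $W$ be nonempty, let $h=(I-(B_\pi)_W)^{-1}\one$, and let $s_W$ maximize
$h$. The inequality $h\le t+((B_\pi)_W)^th$, evaluated at $s_W$, gives
\begin{equation}\label{eq:survival}
(B_\pi^t\one_W)(s_W)\ge1-t/h_\pi(W)\qquad\text{for every }t\ge0.
\end{equation}
Assume $\tau_{p+1}>0$, and let $\pi,W_0,\ldots,W_p$ attain it. Let $X$ select
the rows $s_{W_i}$, and let $Y$ have columns $\one_{W_i}$. Then
$\|X\|=\|Y\|=1$. The matrix $XB_\pi^tY$ is substochastic, so
by~\eqref{eq:survival} it is within $2t/\tau_{p+1}$ of the identity. By
assumption it is also within $1/2$ of a singular matrix. A singular matrix has
distance at least one from the identity, so $1\le1/2+2t/\tau_{p+1}$.

In the discounted case, $A_\pi\one=\gamma\one$ gives
$\bar A_\pi^t=\proj A_\pi^t$. Thus $A_\pi^t-\bar A_\pi^t$ has rank at most one.
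Since $B_\pi^{t+1}=\Pi^\pi A_\pi^tM$, the first claim applies with $p=1$ and
exponent $t+1$.
\end{proof}

\section{Proof of the limit of rank-one deflated Q-VI}

\restate{Proposition~\ref{prop:lower}}
For suitable $R$ and $Q_0$ with $\|Q_0-Q^\star\|=1$, the
iteration~\eqref{eq:rankone} satisfies $\|Q_k-Q^\star\|\ge1-2k/\tau_2$.

\begin{proof}
Let $\pi,W_1,W_2$ attain $\tau_2$. Set $R(s,\pi(s))=0$ and $R(s,a)=-3$ for all
other actions. Then $V^\star=0$ and $Q^\star=R$. Put $v=\one_{W_1}-\one_{W_2}$
and $Q_0(s,a)=R(s,a)+v(s)$. The standard Q-VI iterates $U_k$ from $Q_0$ stay
within distance one of $R$, so $\pi$ is always greedy and
$\Pi^\pi U_k=B_\pi^kv$. By~\eqref{eq:survival}, the vector $U_k-Q^\star$ has an
entry at least $1-2k/\tau_2$ and an entry at most $-(1-2k/\tau_2)$. The
identity $F(Q+c)=F(Q)+\gamma c$ shows that $Q_k-U_k$ is a constant vector,
whatever weights $d$ are used. The claim follows.
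\end{proof}

\section{Proof of the properties of the smoothed operator}

\restate{Lemma~\ref{lem:smooth}}
The map $J$ satisfies the comparison principle (a) and the linear lower bound
(c). The matrices $E_\pi$ satisfy the bounds (b) and (d).

\begin{proof}
(a) Let $h$ be the optimal value function for unit rewards. Then $1\le h\le H$,
and $B_\pi h\le h-1$ for all $\pi$. Hence $T(y+\lambda h)\le Ty+\lambda(h-1)$
for $\lambda\ge0$. Induction in~\eqref{eq:smooth} gives
\[
J(y+\lambda h)\le Jy+\lambda(h-\alpha).
\]
Let $\lambda=\max_s(x(s)-y(s))/h(s)$. If $\lambda\le0$, we are done. Otherwise
$x\le y+\lambda h$, with equality at a state $s$ where $x(s)>y(s)$. Monotonicity
of $J$ gives $r(x)(s)\le r(y)(s)-\lambda\alpha$. Therefore
$\lambda\le a/\alpha\le2a$.

(b) Since $B_\pi^nh\le h-1$ for $n\ge1$, we have $E_\pi h\le h-\alpha$.
Multiplying by $E_\pi^n$ and summing gives $\alpha\sum_nE_\pi^n\one\le h$.

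(c) All $y_n$ in~\eqref{eq:smooth} lie within $D$ of $V^\star$, and they are
the iterates of an $\alpha$-contraction. Thus $\|y_N-x\|\le2D$ and
$\|y_{N+1}-y_N\|\le2D\alpha^N$. The map $\Phi(y)=(1-\alpha)x+\alpha T_\pi y$ is
also an $\alpha$-contraction. It satisfies $\Phi(y_N)=y_{N+1}$ and
$\Phi^N(x)=J_\pi x$. Hence
\[
\|J_\pi x-Jx\|\le\|\Phi^N(x)-\Phi^N(y_N)\|+\|\Phi^N(y_N)-y_N\|
\le2D\alpha^N(1+L)\le\eta .
\]
It follows that $Jy\ge J_\pi y=J_\pi x+E_\pi(y-x)\ge Jx-\eta+E_\pi(y-x)$.
Subtracting $y$ gives (c).

(d) Let $W_0,\ldots,W_p$ be disjoint, and put $f_i=E_\pi\one_{W_i}$. Expand
$(I-B_\pi)E_\pi$ in powers of $B_\pi$. Only the coefficients of $I$ and
$B_\pi^N$ can be positive, and they are at most $1/L$ and $\alpha^N\le1/L$.
Therefore $f_i\le B_\pi f_i+2/L$.

Because $\sum_if_i\le1$, the sets $Z_i=\{f_i>1/2\}$ are disjoint. Hence
$h_\pi(Z_i)\le\tau$ for some $i$. The vector $v=(f_i-1/2)^+$ vanishes outside
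$Z_i$. On $Z_i$ it satisfies $v\le B_\pi v+2/L$, because $f_i\le v+1/2$ and
$B_\pi\one\le1$. Thus $v\le2\tau/L=1/4$, and $f_i\le3/4$.
\end{proof}

\section{Proof of the correction lemma}

\restate{Lemma~\ref{lem:linear}}
The vector $u$, obtained from $t$ steps of iteration and one rank-$p$
correction, satisfies $\|b-(I-E)u\|\le\eta$.

\begin{proof}
For vectors $v_0,\ldots,v_j$ on the index set of $E$, define
\[
\vol(v_0,\ldots,v_j):=\max_{s_0,\ldots,s_j}
\bigl|\det[v_n(s_l)]_{l,n=0}^{j}\bigr|,
\]
and give the empty list volume one. We first show that
\begin{equation}\label{eq:volume}
\vol(Ev_0,\ldots,Ev_p)\le\Bigl(1-\frac1{16p}\Bigr)\vol(v_0,\ldots,v_p).
\end{equation}
For nonnegative row vectors $\mu_0,\ldots,\mu_p$, multilinearity gives
\begin{equation}\label{eq:multilinear}
\bigl|\det[\mu_lv_n]\bigr|\le\vol(v_0,\ldots,v_p)\prod_l(\mu_l\one).
\end{equation}
Let $\mu_0,\ldots,\mu_p$ be any rows of $E$. Partition the index set into sets
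$W_0,\ldots,W_p$, possibly empty, so that $\mu_l$ is entrywise largest on
$W_l$. Lemma~\ref{lem:smooth}(d) gives an index $i$ with
$\mu_i\one_{W_i}\le3/4$. Write $a_l=\mu_i\one_{W_l}$ and
$\sigma=\sum_{l\ne i}a_l$.

Split $\mu_i$ into its restrictions to the sets $W_l$, and expand the
determinant accordingly. In the term with index $l\ne i$, subtract the
restriction of $\mu_i$ from $\mu_l$. The term is unchanged, and the new row is
nonnegative with mass at most $1-a_l$. By~\eqref{eq:multilinear},
$|\det[\mu_lv_n]|$ is at most $\vol(v_0,\ldots,v_p)$ times
\[
a_i+\sum_{l\ne i}a_l(1-a_l)
\le\min\{1,\tfrac34+\sigma\}-\frac{\sigma^2}{p}\le1-\frac1{16p}.
\]
The middle expression is largest at $\sigma=1/4$. This
proves~\eqref{eq:volume}.

Now take $v_n=(I-E)^{p-n}f=E^t(I-E)^{p-n}b$. Applying~\eqref{eq:volume} $t$
times gives
\[
\vol(v_0,\ldots,v_p)\le e^{-t/(16p)}(p+1)!\,(2^pD)^{p+1}\le\zeta^{p+1},
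\qquad \zeta:=\frac{\eta}{(2H)^p}.
\]
Let $j$ be the least index with $\vol(v_0,\ldots,v_j)\le\zeta^{j+1}$. Then
$\vol(v_0,\ldots,v_{j-1})\ge\zeta^j$. Choose $j$ states that attain the latter
volume, and let $w\in\operatorname{span}(v_0,\ldots,v_{j-1})$ agree with $v_j$
at these states. Adjoin any state $s$ and subtract $w$ from the last column of
the determinant. This gives
\[
|v_j(s)-w(s)|\,\vol(v_0,\ldots,v_{j-1})\le\vol(v_0,\ldots,v_j),
\]
so $\|v_j-w\|\le\zeta$. By Lemma~\ref{lem:smooth}(b), $\|(I-E)^{-1}\|\le2H$.
Multiplying $v_j-w$ by $(I-E)^{-(p-j)}$ therefore gives a vector of the form
$f-\sum_{n=1}^jc_n'(I-E)^nf$ with norm at most $\eta$. The minimizer $c$ does
at least as well, and $b-(I-E)u=f-\sum_{n=1}^pc_n(I-E)^nf$.
\end{proof}

\section{Proof of progress within a phase}

\restate{Lemma~\ref{lem:phase}}
The iterate increases and stays below $V^\star$. Within a phase,
$0\le m\le4H\delta$ and $\max r(x)\le\theta_{i+1}+5H\delta$. In the inner loop,
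$\max m-24\delta$ exceeds $8\delta$, and each \textsc{Deflate} move at level $i$
multiplies it by at least $13/12$.

\begin{proof}
Call a change from $x$ to $x'$ \emph{$\theta$-admissible} if $x'\ge x$ and
$r(x')\ge\theta$ on $\{x'>x\}$. When $x$ increases, the residual cannot decrease
at an unchanged coordinate. Hence a sequence of admissible changes with
thresholds at least $\theta$ is itself $\theta$-admissible.

\medskip\noindent\emph{The push.}
Put $\kappa=32/33$. The map $u_n\mapsto u_{n+1}$ is a monotone
$\kappa$-contraction and $u_1\ge u_0$, so the sequence $u_n$ increases. By
definition,
\begin{equation}\label{eq:push}
r(x+u_n)-\theta\le u_{n+1}/\kappa-u_n,
\end{equation}
with equality where $u_{n+1}>0$. The right side is nonnegative, and $u_n>0$
implies $u_{n+1}>0$. Thus \textsc{Push}$(\theta)$ is $\theta$-admissible.

\medskip\noindent\emph{The deflation.}
The call at level $p+1$ always finds an index, by Lemma~\ref{lem:smooth}(d).
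The vector $x$ does not change between this call and the resulting move
\textsc{Deflate}$(\theta,\pi)$. Suppose that $x\le V^\star\le x+D$ at that
time. Then Lemma~\ref{lem:smooth}(c) applies to $x$ and $\pi$. Also
$r(x)\le V^\star-x\le D$, so $\|b\|\le D$. Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:solve}
r(x)-\theta-3\eta\le(I-E_\pi)u\le r(x)-\theta-\eta\qquad\text{on }Z.
\end{equation}
On $\{u>0\}$ we have $(I-E_\pi)u^+\le(I-E_\pi)u$. Lemma~\ref{lem:smooth}(c)
and~\eqref{eq:solve} give $r(x+u^+)\ge\theta$ there. The move is
$\theta$-admissible.

\medskip\noindent\emph{The lower bound is preserved.}
Suppose that all moves so far in the round were admissible. Their total effect
is $0$-admissible. Any coordinate with $x>V^\star$ has moved, so
$r(x)\ge0=r(V^\star)$ there. Lemma~\ref{lem:smooth}(a) with $a=0$ gives
$x\le V^\star$. By induction, every move is admissible and
$x\le V^\star\le x+D$ holds throughout the round.

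\medskip\noindent\emph{Part (a).}
All moves during the phase, including those at deeper levels, have thresholds
at least $\theta_i$. Therefore
\begin{equation}\label{eq:support}
m\ge0,\qquad r(x)\ge\theta_i\ \text{ on }\{m>0\},\qquad
r(\bar x)\le\theta_i+2\delta .
\end{equation}
Lemma~\ref{lem:smooth}(a) with $a=2\delta$ gives $m\le4H\delta$. Since $J$ is
nonexpansive and $x\ge\bar x$, we get
$r(x)\le r(\bar x)+\max m\le\theta_{i+1}+5H\delta$.

\medskip\noindent\emph{Part (b).}
In the push that opens the phase, $\|u_1\|\le2\kappa\delta$, so
$\|u_{51}-u_{50}\|\le2\kappa^{51}\delta$. Since $\kappa^{50}<1/4$,
inequality~\eqref{eq:push} gives
\[
r(\bar x+u_{50})-\theta_i\le\delta/2+u_{50}/32 .
\]
If the inner loop is entered, the left side exceeds $3\delta/2$ somewhere.
Hence $\max u_{50}>32\delta$. Later moves only increase $m$.

\medskip\noindent\emph{Part (c).}
A phase starts only if $2\delta>g-\theta_i$. At level $0$ the right side is
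$D/(4H)$. At any other level it is half of the caller's value of $\delta$.
Therefore
\begin{equation}\label{eq:delta}
\delta>4^{-p}D/(8H)=6H\eta .
\end{equation}
Consider the moment just before \textsc{Deflate}$(\theta_i,\pi)$. We work on
$Z=\{r(x)\ge\theta_i\}$, which contains the support of $m$
by~\eqref{eq:support}. Put $E=(E_\pi)_Z$, $G=(I-E)^{-1}\ge0$ and
$q=G\one\le2H$. Lemma~\ref{lem:smooth}(c) with $y=\bar x$ gives
\[
(I-E)m\le r(\bar x)-r(x)+\eta\le3\delta,\qquad\text{so}\qquad m\le3\delta q .
\]
The band $W=W_i\subseteq Z$ satisfies $E\one_W\le3/4$. Hence
\[
G\one_W=\one_W+GE\one_W\le1+\tfrac34q,\qquad\text{so}\qquad
G\one_{Z\setminus W}\ge\tfrac14q-1 .
\]
On $Z$ we have $r(x)-\theta_i\ge\delta\one_{Z\setminus W}$. Combining these
bounds with~\eqref{eq:solve} and~\eqref{eq:delta},
\[
u\ge\delta G\one_{Z\setminus W}-3\eta q
\ge\tfrac14\delta q-2\delta\ge\tfrac1{12}m-2\delta .
\]
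Thus $m+u^+-24\delta\ge\frac{13}{12}(m-24\delta)$ on $Z$. The maximum of $m$ is
attained in $Z$, which proves (c).
\end{proof}

\section{Proof of the global dimension-free rate}

\restate{Theorem~\ref{thm:main}}
Each round uses at most $K=\tau(C\ell)^{2p+4}$ backups. After $n$ rounds,
$0\le V^\star-x\le2^{1-n}D_0$.

\begin{proof}
Consider a round that starts with $x\le V^\star\le x+D$, as the first one does.

We first count the phases of a call \textsc{Lift}$(i,g)$ with $i\le p$. On
entry,
\[
\max r(x)-\theta_i\le10H(g-\theta_i).
\]
For $i=0$, this follows from $r(x)\le D$. For $i\ge1$, it follows from
Lemma~\ref{lem:phase}(a) for the calling phase. A phase that does not end the
call reduces $\max r(x)-\theta_i$ from $2\delta$ to at most $3\delta/2$. The
call therefore has at most $1+\log_{4/3}(10H)=O(\ell)$ phases.

Next we count the passes through the inner loop of one phase. A recursive call
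returns an index $j\le i$ or the value $\infty$. If $j<i$, the phase ends. If
$j=\infty$, then $\max r(x)\le g'$ and the phase also ends. Thus every pass but
the last makes a \textsc{Deflate} move at level $i$. After $n\ge1$ such moves,
Lemma~\ref{lem:phase} gives $8\delta(13/12)^n\le4H\delta$. There are therefore
$O(\ell)$ passes.

The recursion has depth $p+1$, and each call makes $O(\ell^2)$ further calls.
Hence the round terminates. It contains at most $(C_1\ell)^{2p+2}$ calls, phases
and passes, for an absolute constant $C_1$. Apart from recursion, each of these
needs $O(p^3\ell)$ applications of $J$ or $E_\pi$ and at most one greedy step.
Each application takes $N=O(\tau p\ell)$ backups. The total is at most
$\tau(C\ell)^{2p+4}$, because the factor $p^4$ can be absorbed into $C^{2p}$.

The call at level $0$ never receives an index $j<0$, so it ends with
$r(x)\le D/(4H)$. Apply Lemma~\ref{lem:smooth}(a) with $V^\star$ and $x$ in the
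roles of $x$ and $y$. This gives $V^\star\le x+D/2$, while $x\le V^\star$ by
Lemma~\ref{lem:phase}. The next round therefore starts with a valid bound.
Finally, at least $\lfloor k/K\rfloor$ rounds are complete after $k$ backups.
\end{proof}

\section{Proof of the eigenvalue rate}

\restate{Theorem~\ref{thm:spectral}}
For $\beta\in(\Lambda_{p+1},1)$, the extrapolated variant satisfies
$\|V_k-V^\star\|\le C_\beta\beta^k\|V_0-V^\star\|$, uniformly in $R$ and $V_0$.
Its asymptotic rate is at most $|\lambda_{p+1}(B_\pi)|$ for an optimal $\pi$. In
the discounted case these eigenvalues are bounded by $\bar\rho$ and
$\bar\rho_*$, respectively.

\begin{proof}
For each $\pi$, let $\phi_\pi(X)=\prod(X-\lambda)/(1-\lambda)$. The product
runs, with multiplicity, over the eigenvalues of $B_\pi$ whose modulus exceeds
$|\lambda_{p+1}(B_\pi)|$. This polynomial is real, has degree at most $p$, and
satisfies $\phi_\pi(1)=1$. The matrix $\phi_\pi(B_\pi)$ annihilates the
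corresponding generalized eigenspaces. Hence there is $c\ge1$, depending only
on $M$, $p$ and $\beta$, with $\|B_\pi^t\phi_\pi(B_\pi)\|\le c\beta^t$ for all
$\pi$ and $t$.

Consider a cycle with start $x$ and policy $\pi$. Put $\xi=\|Tx-x\|$ and
$e=\|V^\star-V^\pi\|$. We have $T_\pi z_t-z_t=B_\pi^t(Tx-x)$. Using the
coefficients of $\phi_\pi$ as affine weights gives
$\varepsilon_t\le c\beta^t\xi$. If $\hat z_t$ is accepted,
then~\eqref{eq:residual} gives
\begin{equation}\label{eq:accepted}
\|\hat z_t-V^\star\|\le4H^2c\beta^t\xi,\qquad
e\le H(\Delta_t+\varepsilon_t)\le5H^2c\beta^t\xi .
\end{equation}

Suppose that the cycle ends at index $t$. Then
$\Delta_t\le2(e+H\varepsilon_t)<2e+\Delta_t/2$, so $0<\Delta_t<4e$. By
Theorem~\ref{thm:main}, the next start $x'$ satisfies
\begin{equation}\label{eq:next}
\|x'-V^\star\|\le\Delta_t/(16H)\le e/(4H).
\end{equation}
Moreover, $e\le5H^2c\beta^{t-1}\xi$. For $t\ge1$ this is~\eqref{eq:accepted} at
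index $t-1$, and for $t=0$ it follows from $e\le2H\xi$. The residual at $x'$
therefore satisfies
\begin{equation}\label{eq:cycle}
\xi'\le e/(2H)\le4H^2c\beta^{t-1}\xi .
\end{equation}

We now count the cycles. Call $V^\star(s)-Q^\star(s,a)$ the gap of the pair
$(s,a)$. By~\eqref{eq:residual} with $V=V^\star$, the policy $\pi$ uses a pair
with gap at least $e/H$. By~\eqref{eq:next}, every greedy pair at $x'$ has gap
at most $e/(2H)$. The next policy therefore has error $e'\le e/2$. By
induction, all later cycles use only pairs with gap at most $e/(2H)$. Each
finished cycle thus excludes one of its own pairs from all later cycles, so at
most $n=|\calS||\calA|$ cycles finish.

Let $K'=K\lceil\log_2(32H^2)\rceil+p+2$ and $\Gamma=4H^2c\beta^{-K'}$. A cycle
that ends at index $t$ uses $k'\le t-1+K'$ backups, so~\eqref{eq:cycle} gives
$\xi'\le\Gamma\beta^{k'}\xi$. Next suppose that $k'$ backups have been used in
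the current cycle. If its latest accepted index is $t$, then $k'\le t+K'$. If
no index has been accepted, then $k'\le K'$ and the estimate has error at most
$H\xi$. In both cases the error is at most $\Gamma\beta^{k'}\xi$. Multiplying
these bounds over the cycles gives
\[
\|V_k-V^\star\|\le\Gamma^{n+1}\beta^k\|TV_0-V_0\|
\le2\Gamma^{n+1}\beta^k\|V_0-V^\star\|.
\]

In the last cycle every index is accepted. By~\eqref{eq:accepted}, $e=0$, so its
policy $\pi$ is optimal. The error of $\hat z_t$ is at most
$4H^2\|B_\pi^t\phi_\pi(B_\pi)\|\xi$, which gives the asymptotic rate.

Finally, $B_\pi=\Pi^\pi M$ and $A_\pi=M\Pi^\pi$ have the same nonzero
eigenvalues, with multiplicity. In the discounted case, passing to $\bar A_\pi$
replaces one copy of $\gamma$ by zero. Thus $|\lambda_2(B_\pi)|$ is the spectral
radius of $\bar A_\pi$, which is at most the JSR of any family containing
$\bar A_\pi$.
\end{proof}

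\end{document}
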